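\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbf C}
\newcommand{\dd}{\mathbf d}
\newcommand{\mm}{\mathbf m}
\newcommand{\uu}{\mathbf u}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}

\title[MRF for unknown dynamics]{Minimum Restraint Functions\\ for unknown dynamics:\\ a model-free switching rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For an exit-time problem with running cost $l\ge0$ and possibly unbounded controls, a semiconcave $p_0$-Minimum Restraint Function $W$ is known to yield global asymptotic controllability and, if $p_0>0$, the bound $W/p_0$ for the value function. The known constructions use the state, the dynamics and the gradients of $W$. In the first part of the paper we show that none of these is needed. For each control set there is one switching rule which steers to the target every continuous system having such a function, at a cost not larger than $(1+\eps)W/p_0$, with $\eps>0$ prescribed. The rule observes only the scalar $W(x(t))+p_0\int_0^t l$, exactly and in continuous time. No uniformity in the control is assumed, and $W$ may also be a difference of semiconcave functions or a locally Lipschitz semialgebraic function.

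In the second part we prove that, for semiconcave $W$, the same rule works for perturbed systems under a min-max inequality and, without cost, for smooth driftless systems under a Lie bracket condition. For arbitrary locally Lipschitz Minimum Restraint Functions, a deterministic rule with the above cost bound exists if and only if the control set has at most two points.
\end{abstract}

\maketitle

\section{Introduction}

This paper concerns exit-time problems
\begin{gather}
\dot x=f(x,u),\quad x(0)=z,\qquad (x(t),u(t))\in D\times U,\qquad \lim_{t\to T_x^-}\dd(x(t))=0,\label{sys}\\
\mathcal I(x,u):=\int_0^{T_x}l(x(t),u(t))\,dt,\qquad V(z):=\inf_{(x,u)}\mathcal I(x,u),\label{cost}
\end{gather}
under the following standing assumptions: i) $D=\Omega\setminus\T$, where $\Omega\subseteq\R^n$ is open and the target $\T\subset\Omega$ is a closed subset of $\R^n$ with nonempty compact boundary; ii) $U$ is any nonempty subset of $\R^m$; iii) $f$ and $l\ge0$ are continuous on $D\times U$. Here $\dd$ is the distance from $\T$, and $T_x\le+\infty$.

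Given $p_0\ge0$, a locally Lipschitz, positive definite and proper function $W:D\to\,]0,W_0[$, with $W_0\le+\infty$, will be called a \emph{$p_0$-Minimum Restraint Function} ($p_0$-MRF) if
\begin{equation}\label{MRF}
H(x,p_0,p):=\inf_{u\in U}\big\{\langle p,f(x,u)\rangle+p_0\,l(x,u)\big\}<0
\qquad\forall x\in D,\ p\in\partial_LW(x)
\end{equation}
(see Subsection \ref{prelim} for the terminology). For locally semiconcave $W$ this is the notion of Motta and Rampazzo \cite{MR13}. They proved, for bounded controls, that it implies global asymptotic controllability and, when $p_0>0$, the estimate $V\le W/p_0$. Lai, Motta and Rampazzo \cite[Theorem 1.1]{LMR} extended the result to unbounded controls under their Hypothesis A, which asks that $(l,f)/(1+|(l,f)|)$ be uniformly continuous on $K\times U$ for all compact $K\subset D$. Later, Lai and Motta obtained discontinuous stabilizing state feedbacks with regulated cost \cite{LM20,LM21}. For compact $U$ and Lipschitz data they also treated continuous MRFs and proved a converse theorem \cite{LM24}.

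In all these works the control is computed from the state and the model. Typically, one selects a subgradient of $W$ at the current point and minimizes in \eqref{MRF}. We ask whether the same performance is available to a controller that knows neither $f$, $l$, $\T$ nor the dimension $n$, and whose only observation is the scalar \emph{signal}
\begin{equation}\label{signal}
J(t):=W(x(t))+p_0\int_0^t l(x(s),u(s))\,ds .
\end{equation}
The answer is affirmative under the following assumption.

\medskip
\noindent{\bf Hypothesis B.} \emph{At least one of the following conditions holds:
\begin{itemize}
\item[(B1)] $W$ is radially tame (Definition \ref{tame});
\item[(B2)] for every $x\in D$, the set $(f,p_0l)(x,U)$ is contained in a straight line.
\end{itemize}}
\medskip

Every locally semiconcave function satisfies (B1), so Hypothesis B is automatic for the MRFs of \cite{MR13,LMR}. Condition (B1) also holds for $C^1$ functions and for locally Lipschitz semialgebraic functions, and it is preserved by linear combinations, maxima and minima. Condition (B2) holds when $U$ has at most two points, and for single-input control-affine systems with $l=l(x)$.

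In the statement of the main result, a \emph{run} is a maximal closed-loop motion, and $\mm$ is a weighted distance from the target which equals $\dd$ when $\Omega=\R^n$.

\begin{theorem}\label{main}
For every $U$ there is a causal rule with piecewise constant controls, depending only on $U$ and on a tolerance $\eta>0$, with the following property. Consider any problem \eqref{sys}--\eqref{cost} with control set $U$, and let $W$ be a $p_0$-MRF for it, $p_0\ge0$, such that Hypothesis {\bf B} holds. Fix $\eps\in\,]0,1[$ and, for each $z\in D$, apply the rule to the signal \eqref{signal} with
\begin{equation}\label{eta}
\eta=\eps\min\{W(z),\,W_0-W(z)\}.
\end{equation}
Then:
\begin{itemize}
\item[\bf(i)] every run is admissible, and there is $\beta\in\mathcal{KL}$, depending on the problem, on $W$ and on $\eps$, such that every run from every $z\in D$ satisfies
\[
\dd(x(t))\le\beta(\mm(z),t)\qquad\forall t\in[0,T_x[\,;
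\]
\item[\bf(ii)] if $p_0>0$, every run satisfies
\[
\mathcal I(x,u)\le(1+\eps)\,\frac{W(z)}{p_0}.
\]
\end{itemize}
\end{theorem}

Since $W(z)=J(0)$, the tolerance is computed from the signal (and from $W_0$, if this is finite). Letting $\eps\to0$ gives $V\le W/p_0$, so the theorem of \cite{LMR} is recovered without Hypothesis A. For the rule itself $\eps$ cannot be taken equal to zero (Remark \ref{epszero}).

Controllers that work for a whole class of unknown plants go back to Nussbaum \cite{Nus} and M\aa rtensson \cite{Mar}, who dealt with linear systems. For nonlinear systems, the closest results known to us belong to extremum seeking. Scheinker and Krsti\'c \cite{SK} feed a smooth control Lyapunov function to an oscillating controller and obtain semiglobal practical stability of control-affine systems; see also \cite{DSEJ}. Suttner \cite{Sut19} reaches exact convergence for a class of control-affine systems by adapting the oscillations on line. Theorem \ref{main} is global and exact, needs neither an affine structure nor differentiability, and keeps both the overshoot of $W$ and the cost within a factor $1+\eps$ of the model-based bounds. It is a statement about the information needed, and we make no claim of practicality: measurements are exact and the switchings are very fast.

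The logic of keeping a candidate until it fails a test is borrowed from switching adaptive control \cite{FB,AM}. Dense families of trial directions are familiar from direct search \cite{AD}. There, however, a bad trial can be discarded, while here each trial moves the state, possibly to a point where a different control is needed. We deal with this by making each trial much longer than all the previous ones together, so that one good trial repays the earlier losses. The price is that each trial takes place at its own scale. Condition (B1) provides a long range of scales on which the same trial is good, by a pigeonhole argument of the kind known as metastability \cite{Tao}.

The rest of the paper explores the scope of the rule. Without any change, it handles disturbances and Lie bracket conditions when $W$ is semiconcave (Theorems \ref{robust} and \ref{lie}). On the other hand, Hypothesis B cannot simply be removed, whatever deterministic rule is used.

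\begin{theorem}\label{neg}
Let $U$ contain at least three points. For every causal rule and every $T>0$ there exist a problem with $\Omega=\R^3$, $f$ smooth in $x$ and $l\equiv1$, a locally Lipschitz $1$-MRF $W$ with $W_0=+\infty$, and a point $z$ with $W(z)=1$, such that some closed-loop motion from $z$ has no admissible closed-loop prolongation of cost less than $T$.
\end{theorem}

Thus a rule achieving (i)--(ii) for \emph{all} locally Lipschitz MRFs exists exactly when $U$ has at most two points.

After some preliminaries, in Section \ref{secrule} we define the rule, derive Theorem \ref{main} from a local property, and apply it to the gyroscope. The local property is established in Section \ref{seclocal}. Section \ref{secext} treats perturbed and driftless systems. Theorem \ref{neg} is proved in Section \ref{secneg}, up to a geometric lemma left to the Appendix.

\subsection{Preliminary concepts and notation}\label{prelim}

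A pair $(x,u)$ defined on $[0,T_x[$ is \emph{admissible} if $u\in L^\infty_{loc}$ and $x$ is a Carath\'eodory solution satisfying all the conditions in \eqref{sys}. Solutions need not be unique. The class $\mathcal{KL}$ consists of the continuous maps $\beta:[0,+\infty[^2\to[0,+\infty[$ such that $\beta(\cdot,t)$ vanishes at $0$, is strictly increasing and is unbounded, while $\beta(R,\cdot)$ decreases to $0$. We set
\[
\mm(z):=\dd(z)\Big(1+\frac1{\dist(z,\partial\Omega)}\Big),
\]
with $\mm=\dd$ if $\Omega=\R^n$. The sets $\{z\in D:\mm(z)\le R\}\cup\partial\T$ are compact.\footnote{In \cite{LMR} the estimate in (i) is written with $\dd(z)$, and $\beta$ is constructed on each sublevel set of $W$. For a single $\beta$ on a proper subset $\Omega$ some weight is necessary, as is shown by $\dot x=-x(1-x^2)$ on $]-1,1[$, with $\T=\{0\}$ and $W=x^2/(1-x^2)$.}

\begin{definition}
A continuous function $W:D\to\,]0,W_0[$ is \emph{positive definite and proper} if $W(x)\to0$ as $\dd(x)\to0$, and $\{W\le b\}\cup\partial\T$ is compact for every $b<W_0$.
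\end{definition}

In this case the sets $\{r\le W\le b\}$, $0<r\le b<W_0$, are compact subsets of $D$, and $W(x)\to0$ if and only if $\dd(x)\to0$.

\begin{definition}[Causal rules]
A (deterministic) \emph{causal rule} assigns to each continuous $J:[0,+\infty[\to\R$ a time $T[J]\in\,]0,+\infty]$ and a measurable control $u[J]:[0,T[J][\to U$. For every $t$, both the validity of $T[J]>t$ and the control up to time $t$ must depend only on $J|_{[0,t]}$. A \emph{closed-loop motion} is a solution $(x,u)$ of $\dot x=f(x,u)$ in $D$, on an interval $[0,T_x[$, such that for all $t<T_x$ one has $T[J]>t$ and $u=u[J]$ on $[0,t]$, where $J|_{[0,t]}$ is given by \eqref{signal}. A \emph{run} is a closed-loop motion that cannot be prolonged.
\end{definition}

We write $\partial_PW$ and $\partial_LW$ for the proximal and limiting subdifferentials \cite{CLSW}. If $W$ is locally Lipschitz, $\partial_LW$ has nonempty values and its graph over any compact set is compact. The function $W$ is \emph{locally semiconcave} if for each compact $K'\subset D$ there is $\rho\ge0$ such that $W-\rho|\cdot|^2$ is concave on every segment in $K'$. Then $\partial_LW$ is the set $D^*W$ of limiting gradients used in \cite{MR13,LMR}. Moreover, for $x$ in a compact set and $|y-x|$ small,
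\begin{equation}\label{sc}
W(y)-W(x)\le\langle p,y-x\rangle+\rho|y-x|^2\qquad\forall p\in\partial_LW(x).
\end{equation}

We say that a real function $q$ has $N$ \emph{$\delta$-fluctuations} on an interval if the interval contains points $t_1<t_1'<\dots<t_N<t_N'$ with $|q(t_i')-q(t_i)|\ge\delta$ for all $i$.

\begin{definition}[Radially tame functions]\label{tame}
A locally Lipschitz function $W:D\to\R$ is \emph{radially tame} if, for every compact $K\subset D$ and all $M,\delta>0$, there exist $h>0$ and $N\in\mathbb N$ such that the quotients
\[
q(t)=\frac{W(x+tv)-W(x)}t,\qquad x\in K,\ |v|\le M,
\]
have at most $N$ $\delta$-fluctuations on $]0,h]$.
\end{definition}

\begin{lemma}\label{class}
Locally semiconcave functions, $C^1$ functions and locally Lipschitz semialgebraic functions are radially tame. So are linear combinations, maxima and minima of finitely many radially tame functions.
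\end{lemma}

\begin{proof}
For small $h$ we have $|q|\le LM$, where $L$ is a Lipschitz constant near $K$. If $W$ is semiconcave, $q(t)-\rho|v|^2t$ is nonincreasing, so the total variation of $q$ is uniformly bounded. If $W$ is $C^1$, there are no $\delta$-fluctuations once $h$ is small.

If $W$ is semialgebraic, the sets $\{t\in\,]0,h]:q(t)\le c\}$ belong to a semialgebraic family with parameters $(x,v,c)$. Hence the number of their boundary points is uniformly bounded \cite[Chapter 3]{vdD}. Each interval $[t_i,t_i']$ contains such a point for some $c$ in the finite set $\frac\delta2\mathbb Z\cap[-LM,LM]$.

A $\delta$-fluctuation of a sum is a $\delta/2$-fluctuation of one of the two terms, and scalar multiples are clear. Finally, let $W=\max\{W_1,W_2\}$ with, say, $W_1(x)\ge W_2(x)$, and let $q_1,q_2$ be the corresponding quotients. Then
\[
q=\max\{q_1,\,q_2-q_3\},\qquad q_3(t):=\min\Big\{\frac{W_1(x)-W_2(x)}t,\,2LM\Big\}.
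\]
The function $q_3$ is monotone and bounded, and a $\delta$-fluctuation of $q$ is a $\delta/3$-fluctuation of $q_1$, $q_2$ or $q_3$. Minima follow by a change of sign.
\end{proof}

\section{Controllability and cost from one scalar signal}\label{secrule}

\subsection{The rule}

Fix a sequence $(\uu_i)_{i\ge1}$ dense in $U$, with repetitions allowed. A \emph{word} is a finite string $w=(i_1,\dots,i_q)$ of positive integers. To \emph{play $w$ for a time $\tau$} means to apply $\uu_{i_1},\dots,\uu_{i_q}$ in this order, each for a time $\tau/q$. Let $\mathcal W_a$ be the set of nonempty words of length at most $a$ with letters in $\{1,\dots,a\}$. Fix also a sequence $a(k)$, $k\ge1$, of positive integers in which every positive integer occurs infinitely often.

For $k\ge1$ put $a=a(k)$ and $P=a\cdot\#\mathcal W_a$. Let $w_1,\dots,w_P$ consist of $a$ consecutive enumerations of $\mathcal W_a$, which we call \emph{sweeps}. Set
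\[
\tau_j:=4^{-k(a+1)^{P-j}}\quad(j=0,\dots,P),\qquad\gamma_k:=\tau_0 .
\]
The \emph{test input of level $k$} plays $w_1$ for a time $\tau_1$, then $w_2$ for a time $\tau_2$, and so on up to $w_P$. Let $t_0=0$ and $t_j=\tau_1+\dots+\tau_j$. Since $\tau_{j-1}=\tau_j^{a+1}\le\tau_j/4$, we have
\begin{equation}\label{scales}
t_{j-1}\le2\tau_j^{a+1},\qquad\gamma_k\le\tau_j^{a+1}\qquad(1\le j\le P),\qquad t_P\le2\cdot4^{-k}.
\end{equation}

The rule proceeds by \emph{rounds}. The first round has the smallest level $k\ge1$ such that $2^{1-k}\le\eta$.

\begin{quote}
A round of level $k$ starting at time $s$ applies the test input of level $k$. It ends as soon as $J(t)-J(s)$ equals $-\gamma_k$ or $2^{-k}$, or the test input is exhausted. The round is \emph{successful} if it ends with $J(t)-J(s)=-\gamma_k$, and then a new round of level $k$ begins. If it ends in any other way it has \emph{failed}, and a round of level $k+1$ begins.
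\end{quote}

Each round has positive duration, smaller than $1$. The rule operates up to the supremum of the starting times of the rounds. It is causal, and it switches finitely many times on each compact subinterval of $[0,T_x[$. By Peano's theorem runs exist from every $z\in D$. A run either has infinitely many rounds, or has a last, unfinished round in which the solution cannot be continued. In the latter case $x(t)$ eventually leaves every compact subset of $D$.

\subsection{The main result}

The differential inequality \eqref{MRF} enters only through the following property.

\medskip
\noindent{\bf Property S.} \emph{For every compact $K\subset D$ there are infinitely many levels $k$ such that every round of level $k$ starting from a point of $K$ is successful.}
\medskip

\begin{proposition}\label{global}
Let $W$ be positive definite and proper, let $p_0\ge0$, and assume Property {\bf S}. With the tolerance \eqref{eta}, conclusions {\bf(i)} and {\bf(ii)} of Theorem \ref{main} hold.
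\end{proposition}

\begin{proof}
\emph{Step 1: the cost.} Let $0=s_0<s_1<\dots$ be the starting times of the rounds of a run and $k_0,k_1,\dots$ their levels. Set
\[
E_i:=J(s_i)+2^{1-k_i}.
\]
During round $i$ we have $J\le J(s_i)+2^{-k_i}$. Hence $E_{i+1}\le E_i$ after a failure, while $E_{i+1}=E_i-\gamma_{k_i}$ after a success. It follows that
\begin{equation}\label{key}
J(t)\le E_i\le J(0)+\eta\qquad\forall t\in[s_i,T_x[ .
\end{equation}
Since $J(0)=W(z)$ and $W>0$, this gives (ii). Since $l\ge0$, it also gives
\begin{equation}\label{after}
W(x(t))\le W(x(s_i))+2^{1-k_i}\qquad\forall t\in[s_i,T_x[ .
\end{equation}

\emph{Step 2: uniform attraction.} Fix $0<r<b_0<W_0$ and put $b:=b_0+\eps\min\{b_0,W_0-b_0\}<W_0$. If $W(z)\le b_0$, then \eqref{key} yields $0<E_i\le b$ and
\begin{equation}\label{stab}
W(x(t))\le\min\{b,\,2W(z)\}\qquad\forall t\in[0,T_x[ .
\end{equation}
We claim that there is an integer $N_*$ such that every run with $W(z)\le b_0$ satisfies $W(x(t))\le2r$ after its first $N_*$ rounds.

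By \eqref{stab} we may assume $W(z)>r$. Choose a level $\bar k$ given by Property S for $K=\{r\le W\le b\}$, so large that
\[
2^{1-\bar k}\le\eps\min\{r,\,W_0-b_0\}.
\]
Then $k_0\le\bar k$. A run has at most $b/\gamma_k$ successful rounds of level $k$, and at most one other round of that level. Take $N_*\ge\sum_{k\le\bar k}(1+b/\gamma_k)$. If the run has more than $N_*$ rounds, one of the first $N_*$ is a failed round of level $\bar k$. That round starts outside $K$, hence at a point where $W<r$. The claim now follows from \eqref{after}.

\emph{Step 3: admissibility.} If a run has infinitely many rounds, the claim shows that $W(x(t))\to0$ as $t\to T_x^-$, because $r$ is arbitrary. Otherwise $x(t)$ eventually leaves every set $\{r\le W\le b\}$, and \eqref{stab} gives the same conclusion.

\emph{Step 4: the function $\beta$.} Let $\beta_0(R,t)$ be the supremum of $\dd(x(s))$ over all runs with $\mm(z)\le R$ and all $s\in[t,T_x[$, with $\sup\emptyset=0$. On $\{\mm\le R\}$ the function $W$ is bounded by some $b_0<W_0$. So \eqref{stab} shows that $\beta_0$ is finite and that $\beta_0(R,0)\to0$ as $R\to0$. Rounds last less than $1$, so Step 2 gives $\beta_0(R,t)\to0$ as $t\to+\infty$. Moreover, $\beta_0$ is nondecreasing in $R$ and nonincreasing in $t$. Therefore
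\[
\beta(R,t):=Re^{-t}+\int_1^2\!\!\int_0^1\beta_0\big(\lambda R,\max\{t-s,0\}\big)\,ds\,d\lambda
\]
belongs to $\mathcal{KL}$ and dominates $\beta_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Property S holds by Theorem \ref{local} below, so Proposition \ref{global} applies.
\end{proof}

With $l\equiv1$, statement (ii) bounds the time needed to reach the target. Exponential rates are preserved as well.

\begin{corollary}
Let $W$ be radially tame, positive definite and proper, with $W_0=+\infty$. Suppose that, for some $\lambda>0$,
\[
H(x,0,p)<-\lambda W(x)\qquad\forall x\in D,\ p\in\partial_LW(x).
\]
Apply the rule, with any tolerance $\eta>0$, to the signal $\log W(x(t))+\lambda t$. Then every run is admissible and satisfies $W(x(t))\le e^{\eta-\lambda t}\,W(z)$.
\end{corollary}

\begin{proof}
The estimate is \eqref{key}, which holds for any signal. The difference quotients of $\log W$ are $q(t)/W(x)+O(t)$, so $\log W$ is radially tame. Since $\partial_L\log W=W^{-1}\partial_LW$, Theorem \ref{local} applies to $\log W$ with $l\equiv1$ and $p_0=\lambda$.

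Runs with finitely many rounds are admissible as in Step 3. If there are infinitely many rounds and the levels stay bounded, then $E_i\to-\infty$, so $W(x(t))\to0$. If the levels are unbounded, Property S provides, for each $r>0$, a failed round starting where $W<r$. From then on $W\le er$, by \eqref{key}.
\end{proof}

\begin{remark}
Let $U$ be compact, and let $f$ be continuous on $\R^n\times U$ and locally Lipschitz in $x$, uniformly in $u$. Rifford \cite{Rif} proved that, if the system is globally asymptotically controllable to the origin, it has a control Lyapunov function which is locally semiconcave outside the origin. This is a $0$-MRF. Hence each such system has a scalar output through which the one rule above steers it to the origin.
\end{remark}

\subsection{The gyroscope with unknown parameters}

The nutation of the gyroscope in \cite[Subsection 2.2]{LMR} obeys
\[
\dot x_1=x_2/I,\qquad\dot x_2=(\kappa-Iu_1u_2)\sin x_1,\qquad u\in\R^2,
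\]
where $I>0$ is a moment of inertia and $\kappa$ accounts for gravity. Here $\Omega=\,]-\frac\pi2,\frac\pi2[\,\times\R$, $\T=\{0\}$ and $l=x_2^2$. Hypothesis A does not hold: the second component of the normalized dynamics vanishes for $x_1=0$, while for $x_1\ne0$ its modulus tends to $1$ as $u_1u_2\to\infty$.

With $y=\tan x_1$, the function proposed in \cite{LMR} is $W=\min\{W_+,W_-\}$, where
\[
W_\pm=2(y^2+x_2^2)\pm S,\qquad S=yx_2-\tfrac{\sqrt3}2(y^2-x_2^2).
\]
It is locally semiconcave, and $W\ge y^2+x_2^2$. Let $p$ be the gradient of a branch which is active at $x\ne0$.
\begin{itemize}
\item If $y\ne0$ and $p_2\ne0$, then $H=-\infty$.
\item If $y=0$, only $W_-$ is active, $p_1=-x_2$, and $H=(p_0-1/I)x_2^2$.
\item If $p_2=0$, the branch is $W_+$, because $\partial_{x_2}W_-=0$ forces $S=(16-10\sqrt3)x_2^2<0$. Then $y=-(4+\sqrt3)x_2$, $p_1=-12(1+y^2)x_2$, and $H\le(p_0-12/I)x_2^2$.
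\end{itemize}
So $W$ is a $p_0$-MRF whenever $0<p_0<1/I$. By Theorem \ref{main}, the rule drives the state to the origin with $\int x_2^2\,dt\le(1+\eps)W(z)/p_0$. It requires no knowledge of $\kappa$, and only an upper bound for $I$.

\section{The local problem}\label{seclocal}

Neither positivity nor properness of $W$ plays a role in this section.

\begin{theorem}\label{local}
Let $W:D\to\R$ be locally Lipschitz and satisfy \eqref{MRF} and Hypothesis {\bf B}. Then Property {\bf S} holds.
\end{theorem}

\subsection{Preliminary results}

We use the following special case of the weak decrease theorem \cite[Chapter 4, Theorem 6.1]{CLSW}.

\begin{proposition}\label{weak}
Let $F$ be Lipschitz on an open set $\mathcal O\subseteq\R^{n+1}$, and let $G\subset\R^{n+1}$ be nonempty, compact and convex. Assume that $\min_{v\in G}\langle\zeta,v\rangle\le0$ for all $Y\in\mathcal O$ and $\zeta\in\partial_PF(Y)$. Then from every point of $\mathcal O$ there starts a Lipschitz curve $Y(\cdot)$, with $\dot Y\in G$ a.e., such that $F(Y(t))\le F(Y(0))$ whenever $Y([0,t])\subset\mathcal O$.
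\end{proposition}

Fix a compact set $K\subset D$. Let $K'\subset D$ be a closed $\varrho$-neighborhood of $K$, $\varrho>0$, and let $L$ be a Lipschitz constant of $W$ on $K'$. For $x\in K$ and $\xi=(v,v_0)\in\R^n\times\R$ with $|v|\le\varrho$, set
\[
\Delta_x(\xi):=W(x+v)-W(x)+v_0 .
\]
This function is $(L+1)$-Lipschitz in $\xi$. We also write
\[
\xi_i(x):=(f,p_0l)(x,\uu_i),\qquad
\xi_w(x):=\frac{\xi_{i_1}(x)+\dots+\xi_{i_q}(x)}q\quad\text{for }w=(i_1,\dots,i_q).
\]

\begin{lemma}\label{descent}
There exist $a_0\in\mathbb N$ and $\sigma,h>0$ such that, for every $x\in K$, there is a continuous map
\[
\xi^*:\,]0,h]\to\Gamma(x):=\co\{\xi_1(x),\dots,\xi_{a_0}(x)\}
\]
with $\Delta_x(t\xi^*(t))\le-4\sigma t$ for all $t\in\,]0,h]$.
\end{lemma}

\begin{proof}
By \eqref{MRF} and density, the open sets $\{(y,p):\langle(p,1),\xi_i(y)\rangle<0\}$, $i\ge1$, cover the compact graph of $\partial_LW$ over $K'$. Hence there are $a_0$ and $\sigma>0$ with
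\[
\min_{i\le a_0}\langle(p,1),\xi_i(y)\rangle\le-5\sigma\qquad\forall y\in K',\ p\in\partial_LW(y).
\]
Let $M>0$ bound $|\xi_1|,\dots,|\xi_{a_0}|$ on $K'$. By uniform continuity there is $h\in\,]0,\varrho/(2M)[$ such that
\[
\min_{i\le a_0}\langle(p,1),\xi_i(x)\rangle\le-4\sigma
\qquad\forall x\in K,\ |y-x|<2Mh,\ p\in\partial_PW(y).
\]
Apply Proposition \ref{weak} to $F(y,c)=W(y)+c$ on $\mathcal O=\{|y-x|<2Mh\}\times\R$, with $G=\Gamma(x)+(0,4\sigma)$ and $Y(0)=(x,0)$. The curve stays in $\mathcal O$ for $t\le h$. The map
\[
\xi^*(t):=\frac{Y(t)-Y(0)}t-(0,4\sigma)
\]
takes values in $\Gamma(x)$ by convexity, and it has the required properties.
\end{proof}

Convex combinations, and hence words with several letters, cannot be avoided here. For $\dot x=u\in\{\pm\mathbf e_1,\pm\mathbf e_2\}$, the function $\max\{|x_1|,|x_2|\}$ is a $0$-MRF which no constant control decreases from the point $(1,1)$.

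\subsection{Proof of Theorem \ref{local}}

We shall choose an integer $a\ge a_0$, depending on $K$, and show that all large levels $k$ with $a(k)=a$ have the required property. The symbols $O$ and $o$ refer to $k\to\infty$ along these levels. They are uniform with respect to the starting point $x\in K$, the solution $y(\cdot)$ and the time. We let the round start at time $0$.

\emph{Step 1: freezing the data.} The test input uses only $\uu_1,\dots,\uu_a$ and lasts at most $2\cdot4^{-k}$. So, for large $k$, the solution stays in $K'$, and
\[
|y(t)-x|=O(4^{-k}),\qquad|J(t)-J(0)|=O(4^{-k})<2^{-k}.
\]
Suppose that the round is not successful. Then the whole test input is played, and
\begin{equation}\label{fail}
J(t)-J(0)>-\gamma_k\qquad\forall t\in[0,t_P].
\end{equation}
By \eqref{scales}, $\gamma_k\le\tau_1^2\le\sigma\tau_1$ for large $k$. To reach a contradiction it is therefore enough to find
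\begin{equation}\label{goal}
t\in[t_1,t_P]\quad\text{with}\quad J(t)-J(0)\le-\sigma t .
\end{equation}
Put $\Xi(t):=\int_0^t(f,p_0l)(x,u(s))\,ds$. The uniform continuity of $\xi_1,\dots,\xi_a$ on $K'$ and \eqref{scales} give
\begin{equation}\label{frozen}
\begin{gathered}
J(t)-J(0)=\Delta_x(\Xi(t))+o(t),\\
\Xi(t_j)=\tau_j\,\xi_{w_j}(x)+O(\tau_j^2),\qquad t_j=\tau_j+O(\tau_j^2).
\end{gathered}
\end{equation}

\emph{Step 2: the case {\rm(B1)}.} Let $\mathcal V$ be the set of words of length $q$ with letters in $\{1,\dots,a_0\}$. Take $q$ so large that, for all $x\in K$, every point of $\Gamma(x)$ is within $\sigma/(L+1)$ of some $\xi_w(x)$, $w\in\mathcal V$. Set $Q_w(t):=\Delta_x(t\xi_w(x))/t$. By Lemma \ref{descent},
\begin{equation}\label{some}
\min_{w\in\mathcal V}Q_w(t)\le-3\sigma\qquad\forall t\in\,]0,h].
\end{equation}
Each $Q_w$ differs by a constant from a quotient as in Definition \ref{tame}. After reducing $h$, we may thus assume that it has at most $N$ $\sigma$-fluctuations on $]0,h]$, with $N$ independent of $x\in K$ and $w\in\mathcal V$. We choose
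\[
a>\max\{a_0,\ q,\ N\cdot\#\mathcal V\},
\]
so that $\mathcal V\subseteq\mathcal W_a$.

For large $k$ all durations $\tau_j$ lie in $]0,h]$, and the durations of different sweeps lie in disjoint intervals. Say that $w\in\mathcal V$ \emph{spoils} a sweep if the values of $Q_w$ at two durations of that sweep differ by at least $\sigma$. Each word spoils at most $N$ sweeps. As there are $a>N\cdot\#\mathcal V$ sweeps, one of them is spoiled by no word of $\mathcal V$.

By \eqref{some}, some $w\in\mathcal V$ satisfies $Q_w\le-3\sigma$ at the first duration of this sweep. The word $w$ is played in the same sweep, say $w=w_j$, and so $Q_w(\tau_j)\le-2\sigma$. By \eqref{frozen},
\[
J(t_j)-J(0)=\tau_jQ_w(\tau_j)+o(\tau_j)\le-\sigma t_j
\]
for large $k$. This is \eqref{goal}.

\emph{Step 3: the case {\rm(B2)}.} Take $a=a_0$. Now $\Gamma(x)$ is a segment or a point, and it contains the values of the continuous maps $\xi^*(t)$ and $\bar\xi(t):=\Xi(t)/t$. We claim that $|\xi^*(t)-\bar\xi(t)|=o(1)$ for some $t\in[t_1,t_P]$.

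This is obvious if $\Gamma(x)$ is a point. Otherwise its endpoints are $A=\xi_{w_i}(x)$ and $B=\xi_{w_j}(x)$ for two one-letter words with $i<j$. By \eqref{frozen}, $\bar\xi(t_i)=A+o(1)$ and $\bar\xi(t_j)=B+o(1)$. Order the segment from $A$ to $B$. If $\xi^*(t_i)\le\bar\xi(t_i)$, take $t=t_i$. If $\xi^*(t_j)\ge\bar\xi(t_j)$, take $t=t_j$. In the remaining case the two maps coincide at some $t\in\,]t_i,t_j[$, by the intermediate value theorem. The claim is proved.

At this time $t$, Lemma \ref{descent} and \eqref{frozen} give $J(t)-J(0)\le-4\sigma t+o(t)$, and \eqref{goal} follows. \qed

\section{Perturbed and driftless systems}\label{secext}

In this section $W$ is locally semiconcave, positive definite and proper. The rule and the tolerance \eqref{eta} are unchanged.

\subsection{Disturbances}

Let $\Theta$ be a compact metric space, and let $f$ and $l\ge0$ be continuous on $D\times U\times\Theta$. We consider $\dot x=f(x,u,\theta(t))$ with running cost $l(x,u,\theta(t))$, where $\theta(\cdot)$ is an unknown measurable function.

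\begin{theorem}\label{robust}
Assume that, for all $x\in D$ and $p\in\partial_LW(x)$,
\[
\inf_{u\in U}\max_{\theta\in\Theta}\big\{\langle p,f(x,u,\theta)\rangle+p_0\,l(x,u,\theta)\big\}<0 .
\]
Then conclusions {\bf(i)} and {\bf(ii)} of Theorem \ref{main} hold for every $\theta(\cdot)$, with $\beta$ independent of $\theta(\cdot)$.
\end{theorem}

\begin{proof}
The proof of Proposition \ref{global} applies to the family of all runs under all disturbances. It therefore suffices to check Property S with levels independent of $\theta(\cdot)$.

Given a compact $K\subset D$, compactness provides $a$ and $\sigma>0$ such that, for every $x\in K$ and $p\in\partial_LW(x)$, the above maximum is at most $-2\sigma$ for some $u=\uu_i$ with $i\le a$. Consider an unsuccessful round from $x$, of large level $k$ with $a(k)=a$. As in Step 1 of the proof of Theorem \ref{local}, it satisfies \eqref{fail}. Fix $p\in\partial_LW(x)$ and a corresponding $i$, and take $j$ with $w_j=(i)$. By \eqref{sc} and \eqref{scales},
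\begin{align*}
J(t_j)-J(0)&\le\int_{t_{j-1}}^{t_j}\big[\langle p,f(x,\uu_i,\theta(t))\rangle+p_0\,l(x,\uu_i,\theta(t))\big]\,dt+o(\tau_j)\\
&\le-2\sigma\tau_j+o(\tau_j),
\end{align*}
uniformly in $\theta(\cdot)$. Since $\gamma_k\le\tau_j^2$, this contradicts \eqref{fail} for large $k$.
\end{proof}

\subsection{Lie brackets}

Let $f(x,u)=\sum_{i=1}^mu_if_i(x)$ with $f_i\in C^\infty(D,\R^n)$, and suppose that $\pm\mathbf e_1,\dots,\pm\mathbf e_m$ occur in the sequence $(\uu_i)$. For such systems, Motta and Rampazzo \cite{MR18} showed that iterated brackets may be used in the Lyapunov inequality. Extremum seeking for nonholonomic systems is studied in \cite{Sut20}. The rule finds the appropriate brackets without knowing the vector fields or the degrees involved.

\begin{theorem}\label{lie}
Assume that for all $x\in D$ and $p\in\partial_LW(x)$ there is an iterated Lie bracket $B$ of $f_1,\dots,f_m$, of any degree $\ge1$, with $\langle p,B(x)\rangle\ne0$. Then conclusion {\bf(i)} of Theorem \ref{main} holds for the signal $J(t)=W(x(t))$.
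\end{theorem}

\begin{proof}
We recall the classical formula for commutators of flows \cite{MM}. For each bracket $B$ of degree $r$ and each sign there is a word $w$, involving only the controls $\pm\mathbf e_i$, which when played for a time $\tau$ sends $y$ to
\[
y+\tau^rB_w(y)+O(\tau^{r+1}),
\]
locally uniformly in $y$. Here $B_w$ is a positive constant multiple of $\pm B$.

Given a compact $K\subset D$, there are $\sigma>0$ and finitely many such words so that, for every $x\in K$ and $p\in\partial_LW(x)$, one of them satisfies $\langle p,B_w(x)\rangle\le-\sigma$. Choose $a$ so that these words belong to $\mathcal W_a$ and have degrees $r\le a$. An unsuccessful round from $x$, of large level $k$ with $a(k)=a$, again satisfies \eqref{fail}. Fix $p$ and a corresponding word $w=w_j$. By \eqref{scales}, $y(t_{j-1})=x+O(\tau_j^{a+1})$, and so $y(t_j)=x+\tau_j^rB_w(x)+O(\tau_j^{r+1})$. For large $k$, \eqref{sc} gives
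\[
J(t_j)-J(0)\le-\sigma\tau_j^r+O(\tau_j^{r+1})\le-\tau_j^{a+1}\le-\gamma_k,
\]
a contradiction. Hence Property S holds, and Proposition \ref{global} applies with $p_0=0$.
\end{proof}

In particular, reading only $|x(t)|$, the rule steers to the origin every smooth bracket-generating driftless system on $\R^n$ with $m$ inputs, whatever $n$ is.

\section{Limits of model-free rules}\label{secneg}

The proof of Theorem \ref{neg} rests on the fact that, in the plane, a slow curve can keep away from a given faster one at all scales.

\begin{lemma}\label{evade}
There is $\delta\in\,]0,1[$ with the following property. For every $1$-Lipschitz curve $\bar y:[0,+\infty[\to\R^2$ there is a $\frac12$-Lipschitz curve $\zeta$ such that $\zeta(0)=\bar y(0)$ and $|\zeta(t)-\bar y(t)|\ge\delta t$ for all $t\ge0$.
\end{lemma}

The lemma is proved in the Appendix.

\begin{proof}[Proof of Theorem \ref{neg}]
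Let $\bar u$, defined on $[0,\bar T[$, be the response of the rule to the signal $\bar J(t)=1+t$. If $\bar T<+\infty$, extend $\bar u$ by a constant. We construct a problem in which $\bar u$ keeps $W$ equal to $1$ on $[0,T]$.

\emph{Step 1: a model on $\R\times\R^2$.} Let $\Sigma$ be a solid equilateral triangle inscribed in the unit circle. It contains the disc of radius $\frac12$ centered at $0$. Choose a continuous map $g:U\to\Sigma$ sending three points $u^1,u^2,u^3\in U$ to the three vertices. Put $\bar y(s):=\int_0^sg(\bar u(t))\,dt$ for $s\ge0$, and $\bar y(s):=0$ for $s<0$.

Let $\mathcal Y$ be the set of pairs $(c,\zeta)$, with $c\in[0,T]$ and $\zeta:\R\to\R^2$ Lipschitz, such that
\[
\dot\zeta\in\Sigma\ \text{a.e.},\qquad\zeta=\bar y\ \text{on }]-\infty,c],\qquad|\zeta(s)-\bar y(s)|\ge\delta(s-c)\quad\forall s\ge c .
\]
This set is compact for locally uniform convergence. By Lemma \ref{evade}, every $c\in[0,T]$ occurs in it. Define the Lipschitz function
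\[
F(s,y):=1-2s+\min\Big\{2T,\ \min_{(c,\zeta)\in\mathcal Y}\Big(2c+\frac2\delta|y-\zeta(s)|\Big)\Big\}.
\]
For $s\in[0,T]$ and $y=\bar y(s)$, each term of the inner minimum is at least $2s$, with equality when $c=s$. Hence
\begin{equation}\label{flat}
F(s,\bar y(s))=1\qquad\forall s\in[0,T].
\end{equation}
Moreover $1-2s\le F\le1+2T-2s$. Since $|\zeta(s)|\le|s|$, the upper bound is attained whenever $|y|\ge|s|+T$.

Let $\chi$ be a smooth function equal to $1$ for $|y|\le|s|+T+1$ and to $0$ for $|y|\ge|s|+T+2$. Consider the system
\[
\dot s=1,\qquad\dot y=\chi(s,y)\,g(u).
\]
From every point $(s,y)$ there starts a solution of the convexified system along which
\begin{equation}\label{down}
F(s+t,y(t))\le F(s,y)-2t\qquad\text{for small }t\ge0 .
\end{equation}
Indeed, if the outer minimum equals $2T$, any solution will do. Otherwise $\chi=1$ near $(s,y)$, and we take $y(t)=y+\zeta(s+t)-\zeta(s)$, where $(c,\zeta)$ attains the inner minimum.

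\emph{Step 2: transfer to $\R^3$.} Let $\iota$ be an inverse stereographic projection of $\R^2$ into the unit sphere. The map $x=e^{-s}\iota(y)$ is a diffeomorphism of $\R\times\R^2$ onto the complement of a closed half-line issuing from $0$. Near each nonzero point of this half-line, the system reads $\dot x=-x$ and $F=1+2T+2\log|x|$. So both extend to $\R^3\setminus\{0\}$. We obtain a continuous dynamics $f$, smooth in $x$, and a locally Lipschitz function $F$.

Set $\T:=\{0\}\cup\{F\le0\}$ and $W:=F$ on $D=\R^3\setminus\T$. Because
\[
1+2\log|x|\le F(x)\le1+2T+2\log|x|,
\]
the target is a compact neighborhood of $0$, and $W$ is positive definite and proper with $W_0=+\infty$.

Let $p\in\partial_PW(x)$. As $t\to0^+$, the difference quotients of the curve in \eqref{down} have a cluster point $v\in\co\{f(x,u^i):i=1,2,3\}$, and $\langle p,v\rangle\le-2$. Thus $\min_i\langle p,f(x,u^i)\rangle\le-2$, and this inequality passes to $\partial_LW$ by continuity. With $l\equiv1$ we get $H(x,1,p)\le-1$, so $W$ is a $1$-MRF.

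\emph{Step 3: conclusion.} Let $z$ correspond to $(s,y)=(0,0)$. By \eqref{flat}, the trajectory from $z$ with control $\bar u$ produces the signal $\bar J$ on $[0,T]$. It is therefore a closed-loop motion on $[0,\min\{T,\bar T\}[$, along which $W\equiv1$. If $\bar T\ge T$, its cost is already $T$. If $\bar T<T$, it is not admissible, and by causality it cannot be prolonged.
\end{proof}

\begin{remark}\label{epszero}
The factor $1+\eps$ in Theorem \ref{main} cannot be replaced by $1$, even for linear $W$. Let $U$ have at least two points. A causal rule with piecewise constant controls answers the signal $1+t$ with a constant $u'$ on some interval $[0,h]$, $h>0$. Take a continuous $\varphi:U\to[0,1]$ with $\varphi(u')=0$ and $\max\varphi=1$, and consider
\[
\Omega=\R,\qquad\T=\,]-\infty,0],\qquad f=-(1+h)\varphi(u),\qquad l\equiv1,\qquad W(x)=x .
\]
Then $W$ is a $1$-MRF. The motion which rests at $z=1$ up to time $h$ is a closed-loop motion. Each of its admissible prolongations costs at least $h+1/(1+h)>1=W(z)$.
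\end{remark}

\appendix

\section{Proof of Lemma \ref{evade}}

We may assume $\bar y(0)=0$. Let $\mathcal B$ be the closed disc of radius $\frac16$ centered at $0$, with normalized Lebesgue measure. Put $\delta=1/N$, where $N=16\cdot36^2$.

Given points $b_i\in\mathcal B$, $i\in\mathbb Z$, define $\zeta(0)=0$ and $\zeta(2^i)=2^ib_i$, and interpolate linearly. On $[2^i,2^{i+1}]$ the speed of $\zeta$ is $|2b_{i+1}-b_i|\le\frac12$. Call a pair $(b,b')\in\mathcal B^2$ \emph{$i$-bad} if
\[
\psi(s):=\big|(1-s)b+2sb'-2^{-i}\bar y\big(2^i(1+s)\big)\big|<2\delta\qquad\text{for some }s\in[0,1].
\]
If $(b_i,b_{i+1})$ is not $i$-bad, then $|\zeta(t)-\bar y(t)|\ge2^{i+1}\delta\ge\delta t$ on $[2^i,2^{i+1}]$. So it suffices to find a sequence with no bad pairs.

The function $\psi$ is $\frac32$-Lipschitz. Hence an $i$-bad pair satisfies $\psi(s)<4\delta$ for some $s\in\{\frac1N,\frac2N,\dots,1\}$. For fixed $s$, one of the coefficients $1-s$ and $2s$ is at least $\frac23$. Once the other point is fixed, the inequality $\psi(s)<4\delta$ confines the point having that coefficient to a disc of radius $6\delta$. Therefore the $i$-bad pairs have measure at most $N(36\delta)^2=\frac1{16}$.

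Let $G_i$ be the set of $b\in\mathcal B$ for which the set of $b'$ with $(b,b')$ $i$-bad has measure at most $\frac14$. By Markov's inequality, $G_i$ has measure at least $\frac34$. Consequently, for every $b\in G_i$ there is $b'\in G_{i+1}$ such that $(b,b')$ is not $i$-bad. This produces, for every $i_0\in\mathbb Z$, a sequence $(b_i)_{i\ge i_0}$ with no bad pairs. The pairs which are not $i$-bad form a compact set, so a diagonal argument as $i_0\to-\infty$ gives such a sequence indexed by $\mathbb Z$. \qed

\begin{thebibliography}{99}

\bibitem{AM} {\sc Angeli, D., and Mosca, E.} Lyapunov-based switching supervisory control of nonlinear uncertain systems. {\em IEEE Trans. Automat. Control 47} (2002), 500--505.

\bibitem{AD} {\sc Audet, C., and Dennis, J.~E.} Mesh adaptive direct search algorithms for constrained optimization. {\em SIAM J. Optim. 17} (2006), 188--217.

\bibitem{CLSW} {\sc Clarke, F.~H., Ledyaev, Yu.~S., Stern, R.~J., and Wolenski, P.~R.} {\em Nonsmooth Analysis and Control Theory}. Springer, 1998.

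\bibitem{vdD} {\sc van den Dries, L.} {\em Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem{DSEJ} {\sc D\"urr, H.-B., Stankovi\'c, M.~S., Ebenbauer, C., and Johansson, K.~H.} Lie bracket approximation of extremum seeking systems. {\em Automatica 49} (2013), 1538--1552.

\bibitem{FB} {\sc Fu, M., and Barmish, B.~R.} Adaptive stabilization of linear systems via switching control. {\em IEEE Trans. Automat. Control 31} (1986), 1097--1103.

\bibitem{LM20} {\sc Lai, A.~C., and Motta, M.} Stabilizability in optimal control. {\em NoDEA Nonlinear Differential Equations Appl. 27} (2020); arXiv:1811.12702.

\bibitem{LM21} {\sc Lai, A.~C., and Motta, M.} Stabilizability in optimization problems with unbounded data. {\em Discrete Contin. Dyn. Syst. 41} (2021); doi:10.3934/dcds.2020371.

\bibitem{LM24} {\sc Lai, A.~C., and Motta, M.} A converse Lyapunov-type theorem for control systems with regulated cost. arXiv:2305.19670.

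\bibitem{LMR} {\sc Lai, A.~C., Motta, M., and Rampazzo, F.} Minimum Restraint Functions for unbounded dynamics: general and control-polynomial systems. arXiv:1606.02612.

\bibitem{Mar} {\sc M\aa rtensson, B.} The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization. {\em Systems Control Lett. 6} (1985), 87--91.

\bibitem{MM} {\sc Mauhart, M., and Michor, P.~W.} Commutators of flows and fields. {\em Arch. Math. (Brno) 28} (1992), 229--236.

\bibitem{MR13} {\sc Motta, M., and Rampazzo, F.} Asymptotic controllability and optimal control. {\em J. Differential Equations 254} (2013), 2744--2763.

\bibitem{MR18} {\sc Motta, M., and Rampazzo, F.} Asymptotic controllability and Lyapunov-like functions determined by Lie brackets. {\em SIAM J. Control Optim. 56} (2018), 1508--1534.

\bibitem{Nus} {\sc Nussbaum, R.~D.} Some remarks on a conjecture in parameter adaptive control. {\em Systems Control Lett. 3} (1983), 243--246.

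\bibitem{Rif} {\sc Rifford, L.} Existence of Lipschitz and semiconcave control-Lyapunov functions. {\em SIAM J. Control Optim. 39} (2000), 1043--1064.

\bibitem{SK} {\sc Scheinker, A., and Krsti\'c, M.} Minimum-seeking for CLFs: universal semiglobally stabilizing feedback under unknown control directions. {\em IEEE Trans. Automat. Control 58} (2013), 1107--1122.

\bibitem{Sut19} {\sc Suttner, R.} Extremum seeking control with an adaptive dither signal. {\em Automatica 101} (2019), 214--222.

\bibitem{Sut20} {\sc Suttner, R.} Extremum seeking control for a class of nonholonomic systems. {\em SIAM J. Control Optim. 58} (2020).

\bibitem{Tao} {\sc Tao, T.} Norm convergence of multiple ergodic averages for commuting transformations. {\em Ergodic Theory Dynam. Systems 28} (2008), 657--688.

\end{thebibliography}
\end{document}
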